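# The Penalty Schedule Theorem: Warm-Started Eigenvalue Continuation Can Require Order $m(n-m)$ Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest eigenvalue of a symmetric $n\times n$ matrix $H$ on the null space of an $m\times n$ matrix $A$ is the limit of $\lambda_{\min}(H+\rho A^{\mathrm T}A)$ as $\rho\to\infty$. Wang and Xia compute it by warm-started continuation in $\rho$ and suggest selecting the penalty schedule adaptively. This work shows how much any such selection can achieve. Let $A$ have orthonormal rows, and fix an angle $\theta<\pi/2$. We construct $H$ such that every schedule from $\rho=0$ to $\rho=\infty$ whose consecutive eigenvectors are within angle $\theta$ has $\Omega_\theta(m(n-m))$ levels. This order is optimal, and the bound holds even for schedules chosen with full knowledge of the path. For $\theta\le\pi/7$, with $m$ and $n-m$ proportional to $n$, the bound persists with $\|H\|\le1$ and an inverse-polynomial spectral gap along the whole path. Finally, over all constraint matrices, the supremum of the length of the eigenvector path in dimension $n$ is $\pi n^2/4+O(n)$.

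## 1. Introduction

Second-order optimality tests and stability calculations often ask for the smallest eigenvalue of a matrix on a subspace. Let $H\in\mathbb S^n$, let $A\in\mathbb R^{m\times n}$ have full row rank with $1\le m<n$, and let the columns of $Z$ be an orthonormal basis of $\mathcal N(A)$. The quantity sought is $\lambda_*=\lambda_{\min}(Z^{\mathrm T}HZ)$. A penalty method avoids $Z$ by working with
$$f(\rho)=\lambda_{\min}(H+\rho A^{\mathrm T}A).$$
Refining Finsler's lemma, Wang and Xia described the far end of this path.

**Theorem 1.1 (Wang–Xia, 2026 [15]).** *The function $f$ is concave and nondecreasing, and $f(\rho)\to\lambda_*$ as $\rho\to\infty$. Either $f(\rho)=\lambda_*$ for all large $\rho$, or $\lambda_*-f(\rho)=c_*/\rho+O(\rho^{-2})$ with $c_*>0$.*

Their Penalty–Split–Merge method solves an eigenproblem at each of a sequence of penalty levels, starting each solve from the preceding eigenvector. They name adaptive selection of this sequence as future work. Theorem 1.1 indicates how large the last penalty should be. It does not say how many levels are needed if every warm start is to be a good one.

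To pose that question, call a unit eigenvector for the smallest eigenvalue a *ground vector*, and call the difference of the two smallest eigenvalues the *gap*. Let $\gamma(H,A)$ be the infimum of the gap of $H+\rho A^{\mathrm T}A$ over $\rho\ge0$. The pair $(H,A)$ is *regular* if $\gamma(H,A)>0$.

A regular pair has a smooth ground vector $u(\rho)$. Theorem 1.1 and the Courant–Fischer theorem show that $\lambda_*$ is simple. Every accumulation point of $u(\rho)$ at infinity is a constrained minimizer, so $u(\rho)$ converges to the constrained eigenvector $u(\infty)$.

A *$\theta$-schedule* is a sequence $\rho_0=0,\rho_1,\dots,\rho_J=\infty$ in $[0,\infty]$ with
$$\angle\bigl(u(\rho_{i-1}),u(\rho_i)\bigr)\le\theta,\qquad i=1,\dots,J.$$
The sequence need not increase, and nothing is required of $u$ between two levels. Let $J_\theta(H,A)$ be the least possible $J$, and let
$$L(H,A)=\int_0^\infty\|u'(\rho)\|\,d\rho .$$
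Path lengths of this kind are usually controlled through the gap. In the present notation, a standard estimate reads as follows.

**Lemma 1.2 (Chiang–Xu–Somma, 2014 [3]).** *For a regular pair with $\gamma=\gamma(H,A)$, one has $\|u'\|^2\le-f''/(2\gamma)$. Hence the length of $u$ over $[0,\bar\rho]$ is at most $\|A\|\sqrt{\bar\rho/(2\gamma)}$.*

Han and Choi [7] obtain finer bounds from the profile of the gap. Homotopy eigensolvers are analyzed through a related condition length [2]. These estimates do not determine the worst case in terms of $m$ and $n$.

The corresponding question for the central path of linear programming has a longer history. Dedieu, Malajovich, and Shub [4] bounded its average total curvature by integral geometry. Allamigeon, Benchimol, Gaubert, and Joswig [1] constructed central paths that force exponentially many steps.

For symmetric matrices, the closest quadratic phenomena we know come from real algebraic geometry. Degtyarev, Itenberg, and Kharlamov [5] used spectral curves to show that three real quadrics can meet in quadratically many components; see also Orevkov [10]. Such counts do not bound $J_\theta$ from below. Neither does a large value of $L$, because a schedule may skip any excursion that returns near an earlier eigenvector.

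Our contributions are three lower bounds.

- For every $A$ with orthonormal rows and every fixed $\theta<\pi/2$, the worst case of $J_\theta$ has order $m(n-m)$. Thus quadratically many levels can be necessary to maintain even a small constant overlap.
- For such $A$ and $\theta\le\pi/7$, we obtain $J_\theta\ge m(n-m)/(16\theta)$ together with a gap estimate. The relative gap is inverse polynomial when $m$ and $n-m$ are proportional to $n$.
- The supremum of $L$ over all regular pairs in dimension $n$ is $\pi n^2/4+O(n)$. For orthonormal rows with $m$ dividing $n$, it lies between $\frac\pi2(m-1)(n-m)$ and $\frac\pi2m(n-m)$.

The matching upper bounds follow by the method of [4] and are included for comparison. Our results count penalty levels under a warm-start requirement. They are not lower bounds on matrix-vector products, and they do not restrict a solver that is restarted from scratch at a large penalty.

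Section 2 proves the Penalty Schedule Theorem. Section 3 treats the spectral gap and the sharp length constant, and Section 4 concludes.

All matrices are real, and $\|\cdot\|$ is the Euclidean or spectral norm. For unit vectors, $\angle(x,y)=\arccos|x^{\mathrm T}y|$, which is a metric on lines. The angle between two tensor products is at least the angle between any two corresponding factors. We write
$$m_-=\min\{m,n-m\},\qquad m_+=\max\{m,n-m\}.$$
The letters $c$ and $C$ denote positive absolute constants.

## 2. Penalty schedule theorem and its proof

This section establishes the main result.

**Theorem 2.1 (Penalty Schedule Theorem).** *Let $A\in\mathbb R^{m\times n}$ have orthonormal rows, with $1\le m<n$, and let $0<\theta<\pi/2$. Then*
$$c\,(\cos\theta)^6\,\frac{m(n-m)}{\theta}\ \le\ \max_H J_\theta(H,A)\ \le\ \left\lceil\frac{\pi\,m(n-m)}{2\theta}\right\rceil,$$
*where the maximum is over all $H$ for which $(H,A)$ is regular.*

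We first show that a penalty path can reproduce, many times over, the ground vector of a quadratic matrix polynomial. We then build a polynomial of order $k$ whose ground vector winds through a grid of order $k^2$ vectors. Distant grid points give almost orthogonal vectors, which rules out shortcuts.

### 2.1. Preliminaries and the upper bound

Symmetric matrices with a multiple eigenvalue form an algebraic set of codimension two [14]. Hence, for a symmetric matrix polynomial $Q$ and almost every symmetric $E$, the matrix $Q(s)+E$ has simple spectrum for all real $s$. We call such an $E$ *generic*.

**Lemma 2.2 (Length Bound).** *Let $\kappa_1\le\dots\le\kappa_n$ be the eigenvalues of $A^{\mathrm T}A$, and let $d(A)$ be the number of pairs $i<j$ with $\kappa_i\ne\kappa_j$. Every regular pair satisfies $L(H,A)\le\frac\pi2d(A)$.*

*Proof.* On a compact interval, $u'$ depends continuously on $H$. We may therefore assume that $M=H+\rho A^{\mathrm T}A$ always has simple eigenvalues $\lambda_1<\dots<\lambda_n$, with analytic orthonormal eigenvectors $u_1,\dots,u_n$. For a unit vector $x$,
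$$\det[x,Mx,\dots,M^{n-1}x]=\pm\prod_i x^{\mathrm T}u_i\prod_{i<j}(\lambda_j-\lambda_i).$$
The left side is a polynomial in $\rho$, nonzero for almost every $x$. Its degree is at most $d(A)$, because $|\lambda_i-\rho\kappa_i|\le\|H\|$ for $\rho\ge0$. Thus the functions $x^{\mathrm T}u_i$ have at most $d(A)$ zeros in total.

By Crofton's formula [11], the length of a spherical curve is $\pi$ times its expected number of intersections with a uniformly random hyperplane through the origin. Hence $\sum_i\int\|u_i'\|\le\pi d(A)$. Finally,
$$\|u_1'\|\le\sum_{i>1}|u_i^{\mathrm T}u_1'|=\sum_{i>1}|u_1^{\mathrm T}u_i'|\le\sum_{i>1}\|u_i'\|,$$
so $u_1$ accounts for at most half of the total. ∎

For orthonormal rows, $d(A)=m(n-m)$. Cutting the path into arcs of length at most $\theta$ gives the upper bound in Theorem 2.1.

We also need a uniform form of first-order degenerate perturbation theory, in the spirit of the projection lemma of [8].

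**Lemma 2.3 (First-Order Reduction).** *Let $M\in\mathbb S^r$ have gap at least $\gamma_0>0$ and ground vector $x$. Let $P\in\mathbb S^{rk}$ satisfy $\|P\|\le b$. Suppose that $(x\otimes I_k)^{\mathrm T}P(x\otimes I_k)$ has gap at least $\gamma_1>0$ and ground vector $v$.*

*For small $\eta>0$, the matrix $M\otimes I_k+\eta P$ has gap at least $\eta\gamma_1/2$, and its ground vector is within angle $O(\eta^{1/4})$ of $x\otimes v$. The threshold and the constant depend only on $\gamma_0,\gamma_1,b$.*

*Proof.* Shift $M$ so that $\lambda_{\min}(M)=0$, and put $z=x\otimes v$. Split a vector as $y=y_1+y_2$, with $y_1\in x\otimes\mathbb R^k$ and $y_2$ orthogonal to that subspace. Then
$$y^{\mathrm T}Py\ge y_1^{\mathrm T}Py_1-b\sqrt\eta\,\|y_1\|^2-b(1+\eta^{-1/2})\|y_2\|^2,$$
while $y^{\mathrm T}(M\otimes I)y\ge\gamma_0\|y_2\|^2$. For small $\eta$ it follows that
$$\eta^{-1}M\otimes I+P\succeq(z^{\mathrm T}Pz-b\sqrt\eta)I+\gamma_1(I-zz^{\mathrm T}).$$
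The smallest eigenvalue of the left side is at most $z^{\mathrm T}Pz$. Both assertions follow. ∎

### 2.2. Embedding quadratic matrix polynomials

For $r\ge2$, define a chain of quarter circles $g:[1,r]\to\mathbb R^r$ by
$$g(a+t)=\cos(\pi t/2)\,e_a+\sin(\pi t/2)\,e_{a+1},\qquad a=1,\dots,r-1,\quad 0\le t\le1.$$
A *time change* is a continuous map $t:[0,\infty]\to[1,r]$ with $t(0)=1$ and $t(\infty)=r$.

**Lemma 2.4 (Chain Path).** *For every $\kappa>0$ there is $\tau\in(0,\frac12]$ with the following property. For each $r\ge2$, and for either prescribed rank $1$ or $r-1$, there are an orthogonal projector $\Pi\in\mathbb S^r$ of that rank, a matrix $H_0\in\mathbb S^r$ with $\|H_0\|\le2$, and a time change $t$ such that:*

*(i) $H_0+\rho\Pi$ has gap at least $\tau^{2r}/(2r)$ for all $\rho\ge0$;*

*(ii) its ground vector is within angle $\kappa$ of $g(t(\rho))$ for all $\rho\in[0,\infty]$.*

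*Proof.* Put $d_i=\tau^{2i}$ and $\Delta=\operatorname{diag}(d_i)$, and let $a$ be the unit vector along $(\tau^i)_{i=1}^r$. Let $\lambda$ be the smallest eigenvalue of $\Delta+\nu aa^{\mathrm T}$, where $\nu\in\mathbb R$. The test vector $e_r-\tau e_{r-1}$ is orthogonal to $a$ and gives $\lambda\le2d_r$.

If $\nu\ge0$, the second eigenvalue is at least $d_{r-1}\ge4d_r$. If $\nu\le0$, then $\lambda\le d_r$, and the second eigenvalue is at least the minimum of $x^{\mathrm T}\Delta x$ over unit $x\perp a$. For such $x$, put $X=\sum_{i<r}d_ix_i^2$. Cauchy–Schwarz gives $d_rx_r^2\le(r-1)X$, so $d_r\le x^{\mathrm T}\Delta x\le rX$. Therefore
$$x^{\mathrm T}\Delta x-d_r=\sum_{i<r}(d_i-d_r)x_i^2\ge\frac X2\ge\frac{d_r}{2r}.$$
The gap is thus at least $d_r/(2r)$ for every $\nu$.

The eigenvector for $\lambda$ with $x_r=1$ has entries $x_i=\tau^{i-r}(d_r-\lambda)/(d_i-\lambda)$ for $i<r$. If $\lambda\ge-d_r$, then $|x_i|\le4\tau^{r-i}$. Otherwise $\lambda=-\tau^{2y}$ with $y<r$, and $x$ is a positive multiple of the vector with entries
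$$\frac1{\tau^{i-y}+\tau^{y-i}}\in\Bigl[\tfrac12\tau^{|i-y|},\ \tau^{|i-y|}\Bigr].$$
So $x/\|x\|$ always lies within distance $C\sqrt\tau$ of the chain. It lies within that distance of $e_1$ when $\lambda\le-1$, and of $e_r$ when $\lambda\ge0$.

Subtract $C\sqrt\tau$ from each coordinate of $x/\|x\|$, take positive parts, and normalize. For small $\tau$ the result is a point of the chain at distance $O(\sqrt\tau)$. It depends continuously on $\nu\in[-\infty,\infty]$, and it equals $e_1$ and $e_r$ in the two cases just named.

For rank $1$, take $H_0=\Delta-2aa^{\mathrm T}$ and $\Pi=aa^{\mathrm T}$. For rank $r-1$, take $H_0=\Delta$ and $\Pi=I-aa^{\mathrm T}$, and reverse the order of the coordinates. ∎

We transfer examples to a given $A$ with orthonormal rows by *padding*. For $1\le k\le m_-$, set
$$r=1+\lfloor m_+/k\rfloor. \tag{2.1}$$
Choose $\Pi$ of rank $1$ if $m\le n/2$, and of rank $r-1$ otherwise. Then $\Pi\otimes I_k$ has rank at most $m$ and nullity at most $n-m$.

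Given a path $\widehat H+\rho\,\Pi\otimes I_k$, append coordinates so that the projector has order $n$ and rank $m$. Extend $\widehat H$ by $(\|\widehat H\|+1)I$ on these coordinates. The ground vectors are unchanged, and a gap bound $\gamma$ becomes $\min\{\gamma,1\}$. An orthogonal change of basis then turns the projector into $A^{\mathrm T}A$. We suppress this isometry from the notation.

**Lemma 2.5 (Embedding).** *Let $A$ have orthonormal rows, let $2\le k\le m_-$, and define $r$ by (2.1). Let $Q(s)=Q_0+sQ_1+s^2Q_2\in\mathbb S^k$ have positive gap and ground vector $v(s)$ on a compact interval. For a vector $\mathbf s\in\mathbb R^r$ with entries in that interval, put*
$$s(t)=\frac{\mathbf s^{\mathrm T}g(t)}{\mathbf 1^{\mathrm T}g(t)},\qquad U(t)=g(t)\otimes v(s(t)).$$
*For every $\kappa>0$ there are a regular pair $(H,A)$ and a time change $t$ with $\angle(u(\rho),U(t(\rho)))\le\kappa$ on $[0,\infty]$.*

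On $[a,a+1]$, the function $s(t)$ moves monotonically from $\mathbf s_a$ to $\mathbf s_{a+1}$.

*Proof.* Let
$$P=\mathbf 1\mathbf 1^{\mathrm T}\otimes Q_0+\tfrac12(\mathbf 1\mathbf s^{\mathrm T}+\mathbf s\mathbf 1^{\mathrm T})\otimes Q_1+\mathbf s\mathbf s^{\mathrm T}\otimes Q_2 .$$
For $x=g(t)$, the compression $(x\otimes I)^{\mathrm T}P(x\otimes I)$ equals $(\mathbf 1^{\mathrm T}g(t))^2Q(s(t))$, and $\mathbf 1^{\mathrm T}g(t)\ge1$. By compactness, if $x$ is close enough to $g(t)$, the compression has gap bounded below and ground vector close to $v(s(t))$, uniformly in $t$.

Choose $H_0$ from Lemma 2.4 with this accuracy. Lemma 2.3 applies to $(H_0+\rho\Pi)\otimes I+\eta P$ uniformly in $\rho$. Take $\eta$ small and pad. The estimate at $\rho=\infty$ follows by continuity. ∎

### 2.3. Graded sums of reproducing kernels

We use some standard facts about model spaces [6]. Consider power series in $z$ with square-summable real coefficients, with the inner product of $L^2$ on the unit circle. For $\zeta\in(0,1)$ and a finite set $S\subset(0,1)$, put
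$$\varphi_\zeta(z)=\frac1{1-\zeta z},\qquad B_S(z)=\prod_{\zeta\in S}\frac{z-\zeta}{1-\zeta z},\qquad \mathcal K_S=\operatorname{span}\{\varphi_\zeta:\zeta\in S\}.$$
Then $\langle F,\varphi_\zeta\rangle=F(\zeta)$, and $|B_S|=1$ on the circle. For disjoint $S$ and $T$ there is an orthogonal decomposition
$$\mathcal K_{S\cup T}=\mathcal K_S\oplus B_S\mathcal K_T. \tag{2.2}$$
Indeed, partial fractions give $B_S\mathcal K_T\subset\mathcal K_{S\cup T}$, its elements vanish on $S$, and the dimensions add up.

For a set $\Omega$ of $k$ points, identify $\mathcal K_\Omega$ isometrically with $\mathbb R^k$.

**Lemma 2.6 (Ground Vector of a Graded Sum).** *Fix $\Omega$. Let the real weights $c_\zeta$, $\zeta\in\Omega$, satisfy $\mu:=-\min c_\zeta>0$. Let $0<\varepsilon<1$, let $E\in\mathbb S^k$ satisfy $\|E\|\le\varepsilon\mu$, and put*
$$S=\{\zeta:c_\zeta\ge\mu/\varepsilon\},\qquad T=\{\zeta:\varepsilon\mu<|c_\zeta|<\mu/\varepsilon\}.$$
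*Every ground vector of $E+\sum_\zeta c_\zeta\varphi_\zeta\varphi_\zeta^{\mathrm T}$ is within distance $O(\sqrt\varepsilon)$ of $B_S\mathcal K_T$. The constant depends only on $\Omega$.*

*Proof.* Scale so that $\mu=1$, and assume that $\varepsilon$ is small. Let $x$ be a ground vector, with eigenvalue $\lambda$. Testing with the dual basis vector of a point of weight $-1$ gives $\lambda\le-c_\Omega<0$, where $c_\Omega$ depends only on $\Omega$. Hence
$$\sum_{\zeta\in S}c_\zeta(\varphi_\zeta^{\mathrm T}x)^2\le1+\sum_{\zeta\in\Omega}\|\varphi_\zeta\|^2,$$
so the projection of $x$ onto $\mathcal K_S$ is $O(\sqrt\varepsilon)$.

All weights outside $S\cup T$ have modulus at most $\varepsilon$. The equation $\lambda x=Ex+\sum c_\zeta(\varphi_\zeta^{\mathrm T}x)\varphi_\zeta$ therefore places $x$ within $O(\varepsilon)$ of $\mathcal K_{S\cup T}$. Now apply (2.2). ∎

Our grid consists of the functions $b^iz^j$, where $b=B_{\{1/2\}}$. The next lemma makes distant grid points almost orthogonal. The exponent $1/3$ is familiar from the Fourier coefficients of powers of a Blaschke factor [13].

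**Lemma 2.7 (Decay of Overlaps).** *For integers $(i,j)\ne(0,0)$ and a $C^1$ function $G$ on the unit circle,*
$$\Bigl|\int b^iz^jG\,|dz|\Bigr|\le C\,\|G\|_{C^1}\,(|i|+|j|)^{-1/3}.$$

*Proof.* At the point of argument $t$, the phase of $b^iz^j$ is $\psi(t)=i\beta(t)+jt$, where $\beta'(t)=3/(5-4\cos t)\in[\frac13,3]$.

If $|j|\ge4|i|$, then $|\psi'|\ge|j|/4$ and $|\psi''|\le C|j|$. Integration by parts gives the bound $C\|G\|_{C^1}/|j|$.

Suppose that $|j|<4|i|$. The zeros of $\beta''$ are simple, so the circle splits into four arcs, on each of which $|\psi''|\ge c|i|$ or $|\psi'''|\ge c|i|$. Van der Corput's lemma [12, Chap. VIII, §1.2] bounds the integral over an arc by $C\|G\|_{C^1}\Lambda^{-1/l}$ whenever $|\psi^{(l)}|\ge\Lambda$ there, for $l\in\{2,3\}$. Summing over the arcs completes the proof. ∎

### 2.4. Proof via a serpentine path

**Lemma 2.8 (Serpentine Polynomial).** *For $0<\delta\le1$ there is an integer $p$ with $2\le p\le C\delta^{-3}$ and the following property. For every integer $\nu\ge1$ there are a symmetric quadratic matrix polynomial of order $4p\nu+1$, with positive gap and ground vector $v(s)$ on an interval $[0,\bar s]$, and a function $\ell:[0,\bar s]\to\mathbb R$ such that $\ell(0)=0$, $\ell(\bar s)\ge4\nu^2$, and*
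$$|v(s)^{\mathrm T}v(s')|\ge\delta\quad\Longrightarrow\quad|\ell(s)-\ell(s')|\le1. \tag{2.3}$$

*Proof.* The integer $p\ge2$ is fixed in the last step. Put $q=2p\nu$.

*Step 1: the weights.* Let $\Omega\subset(0,\frac34)$ consist of distinct points $x_1,\dots,x_q$ close to $0$ and $y_0,\dots,y_q$ close to $\frac12$. For small $\varepsilon>0$, put
$$\omega=\varepsilon^2\le\tfrac12,\qquad\mu_0=\omega^{q+1},\qquad\sigma_l=\omega^{(q+2)l}s,\qquad\bar s=\omega^{-(q+2)q}.$$
Thus $\sigma_{l+1}=\omega\mu_0\sigma_l$. Call $l\in\{1,\dots,q\}$ *special* if $l\equiv1\pmod{2p}$. Assign the weights
$$c_{x_j}=\omega^j,\qquad c_{y_0}=-\mu_0,\qquad c_{y_l}=\begin{cases}\sigma_l(\sigma_{l+p}-1),&l\text{ special},\\ \sigma_l,&l\ge1\text{ not special}.\end{cases}$$
Let $Q(s)=E+\sum c_\zeta\varphi_\zeta\varphi_\zeta^{\mathrm T}$, where $E$ is generic and $\|E\|\le\varepsilon\mu_0$. This is a quadratic polynomial of order $2q+1$.

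Put $\mu=-\min c_\zeta\ge\mu_0$. Define the *position* of $s$ as the pair $(i,j)$, where $i$ counts the $y_l$ and $j$ counts the $x_l$ whose weights exceed $\mu$.

*Step 2: the possible positions.* We claim that the position always lies on the polygonal line
$$(0,q)\to(0,0)\to(p,0)\to(p,q)\to(2p,q)\to(2p,0)\to\cdots\to(q,q). \tag{2.4}$$
Note that $\sigma_l\le\mu_0$ implies $|c_{y_l}|\le\mu_0$. So if $\sigma_1\le\mu_0$, the position is $(0,q)$.

Otherwise, let $l=2pa+1$ be the last special index with $\sigma_l>\mu_0$. Since $\sigma_{l-1}>1/\omega\ge2$, every index $1\le l'<l$ has $c_{y_{l'}}\ge\sigma_{l'}>\sigma_l$. Every index $l'\ge l+2p$ has $|c_{y_{l'}}|\le\mu_0$. Hence
$$\mu=\max\{\mu_0,\ \sigma_l(1-\sigma_{l+p})\}<\sigma_l .$$
It follows that $i=2pa+i'$, where $i'$ counts the weights above $\mu$ among $y_l,\dots,y_{l+2p-1}$.

Suppose first that $\sigma_{l+1}\le\mu$. Then $c_{y_l}\le0$, since otherwise $\sigma_{l+1}\ge\sigma_{l+p}>1>\mu_0=\mu$. Hence $i'=0$.

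Suppose next that $\sigma_{l+1}>\mu$. Since $\mu\ge\sigma_l(1-\sigma_{l+p})$, we obtain $\sigma_{l+p}>1-\omega\mu_0>\omega$. There are two cases.

- If $\mu=\mu_0$, then $j=q$ and $p\le i'\le2p$.
- If $\mu>\mu_0$, then $c_{y_l}<0$. So $\sigma_{l+p}<1$ and $\sigma_{l+p+1}<\mu_0$, which gives $i'\le p$. If $i'<p$, then $\mu\ge\sigma_{l+p}>\omega$, and therefore $j=0$.

In every case the position lies on (2.4). It is $(0,q)$ at $s=0$. At $s=\bar s$ the weights of $y_1,\dots,y_q$ are all at least $1$, so the position is $(q,q)$.

Let $\ell(s)$ be the arc length along (2.4) up to the position of $s$, divided by $p$. Then $\ell(0)=0$ and $\ell(\bar s)=2\nu(q+p)/p\ge4\nu^2$.

*Step 3: the ground vector.* The set $T$ of Lemma 2.6 has at most five elements. Indeed, the open interval $(\varepsilon\mu,\mu/\varepsilon)$ has endpoint ratio $1/\omega$. It therefore contains at most one modulus from each of the following families:

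- the constant weights;
- the nonspecial weights $\sigma_l$;
- the special weights with $\sigma_{l+p}\le\frac12$, whose moduli lie in $[\frac12\sigma_l,\sigma_l]$;
- the special weights with $\sigma_{l+p}\ge2$, which lie in $[\frac12\sigma_l\sigma_{l+p},\sigma_l\sigma_{l+p}]$.

At most one special weight belongs to neither of the last two families.

By repeated use of (2.2), $\mathcal K_T$ has an orthonormal basis whose members are a normalized kernel times at most four Blaschke factors. Unit vectors of $\mathcal K_T$ therefore have $C^1$ norm at most $C$ on the circle.

The set of points with weight above $\mu$ lies between $S$ and $S\cup T$. Once $q$ is fixed, choose the points of $\Omega$ so close to $0$ and $\frac12$ that every $B_S$ is uniformly close to the corresponding product of powers of $b$ and $z$. Then choose $\varepsilon$ small. By Lemma 2.6, if $s$ has position $(i,j)$, then $v(s)$ is as close as we wish to a unit vector
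$$b^iz^jG_s,\qquad\|G_s\|_{C^1}\le C,$$
uniformly in $s$. Here at most five factors $b^{-1}$ or $z^{-1}$ have been absorbed into $G_s$.

*Step 4: no shortcuts.* For distinct positions $(i,j)$ and $(i',j')$, Lemma 2.7 now gives
$$|v(s)^{\mathrm T}v(s')|\le C\bigl(|i-i'|+|j-j'|\bigr)^{-1/3}+\delta/2,$$
with $C$ independent of $p$ and $\nu$. Let $p\ge2$ be the least integer with $Cp^{-1/3}<\delta/2$.

An overlap of at least $\delta$ then forces the positions to be at $\ell^1$ distance less than $p$. Two such points of (2.4) lie on the same segment or on adjacent segments. Their distance along the line equals their $\ell^1$ distance, which proves (2.3). ∎

*Proof of Theorem 2.1.* The upper bound was proved in Section 2.1. For $\theta\le\pi/7$, the lower bound follows from Theorem 3.1, whose proof is independent of this one. It therefore suffices to find $H$ with $J_\theta\ge c(\cos\theta)^6m_-m_+$.

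Put $\delta=\frac12\cos\theta$, take $p$ from Lemma 2.8, and set $\nu=\lfloor(m_--1)/(4p)\rfloor$.

If $\nu=0$, then $m_-\le4p$. Pad the path of Lemma 2.4, with $k=1$, $r=m_++1$, and $\kappa=\delta/2$. Consecutive levels of a schedule give values $t,t'$ of the time change with $g(t)^{\mathrm T}g(t')>0$, so $|t-t'|<2$. Hence $J_\theta\ge m_+/2\ge m_-m_+/(8p)$.

If $\nu\ge1$, then $\nu\ge m_-/(8p)$. Apply Lemma 2.5 to the serpentine polynomial, with $k=4p\nu+1$, $\kappa=\delta/2$, and
$$\mathbf s=(0,\bar s,\bar s,0,0,\bar s,\bar s,0,\dots).$$
The parameter $s(t)$ crosses $[0,\bar s]$ on each arc $[2a-1,2a]$ and is constant on the arcs in between. Put $N=\ell(\bar s)$. On $[2a-2,2a+1]\cap[1,r]$, for $1\le a\le\lfloor r/2\rfloor$, define
$$\Phi(t)=\begin{cases}(a-1)N+\ell(s(t)),&a\text{ odd},\\ aN-\ell(s(t)),&a\text{ even}.\end{cases}$$
These definitions agree on overlaps, and $\Phi(r)-\Phi(1)=\lfloor r/2\rfloor N$.

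Consecutive levels of a $\theta$-schedule give $t,t'$ with $|U(t)^{\mathrm T}U(t')|\ge\cos\theta-2\kappa=\delta$. In particular $g(t)^{\mathrm T}g(t')>0$. So $t$ and $t'$ lie on the same or adjacent arcs, and a single formula for $\Phi$ covers both. Since also $|v(s(t))^{\mathrm T}v(s(t'))|\ge\delta$, implication (2.3) gives $|\Phi(t)-\Phi(t')|\le1$. Therefore
$$J_\theta\ge\lfloor r/2\rfloor\,4\nu^2\ge\frac{m_+}{3m_-}\cdot\frac{m_-^2}{16p^2}=\frac{m_-m_+}{48p^2}.$$
The bound $p\le C(\cos\theta)^{-3}$ completes the proof. ∎

## 3. Polynomial spectral gap and sharp length constant

The preceding construction gives no useful bound on the gap and no sharp constant. This section supplies each of these by a separate example.

### 3.1. Polynomial spectral gap

**Theorem 3.1 (Schedule Bound with Controlled Gap).** *Let $A\in\mathbb R^{m\times n}$ have orthonormal rows, with $1\le m<n$. There is $H\in\mathbb S^n$ with*
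$$\|H\|\le1,\qquad\gamma(H,A)\ge m_-^{-C}e^{-Cn/m_-},$$
*such that*
$$J_\theta(H,A)\ge\frac{m(n-m)}{16\,\theta}\qquad\text{for every }0<\theta\le\pi/7 .$$

The construction is recursive, in the manner of Klee and Minty [9]. Each stage doubles the dimension and quadruples the number of oscillations of a quadratic form along the path. The main point is that each stage costs only a constant factor in the relative gap.

Put $a_1=\sec27^\circ$ and $a_2=\sec81^\circ$, and define
$$\chi(\alpha)=(1-a_1\cos\alpha)(1-a_2\cos\alpha),\qquad|\alpha|\le90^\circ .$$
There is $c_0\in(0,1]$ such that
$$\chi\ge c_0\ \text{ if }|\alpha|\le26^\circ\text{ or }|\alpha|\ge82^\circ,\qquad\chi\le-c_0\ \text{ if }28^\circ\le|\alpha|\le80^\circ. \tag{3.1}$$
Set $\Lambda=2c_0^{-1}\tan82^\circ$ and
$$D=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad F=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad R=(1+a_1a_2)F-(a_1+a_2)I,$$
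so that $\|R\|\le16$.

Let $M_0(\rho)$ be the path of Lemma 2.4 for $\kappa=0.05^\circ$, multiplied by $2r\tau^{-2r}$ so that its gap is at least $1$. Let $G_0=\Lambda\operatorname{diag}((-1)^a)_{a=1}^r$. For a constant $K$ to be chosen, define
$$M_{j+1}=KM_j\otimes I-G_j\otimes D-I\otimes F,\qquad G_{j+1}=\Lambda(G_j\otimes D+I\otimes R). \tag{3.2}$$
The matrices $G_j$ do not depend on $\rho$.

Let $u_j$ be the ground vector of $M_j$, and put
$$h_j=u_j^{\mathrm T}G_ju_j,\qquad\alpha_j=\arctan h_j,\qquad\sigma_j=\sqrt{1+h_j^2}.$$
The matrix $-h_jD-F$ has eigenvalues $\pm\sigma_j$ and ground vector
$$w_j=(\cos\psi_j,\sin\psi_j)^{\mathrm T},\qquad\psi_j=\pi/4-\alpha_j/2 .$$
Since $w_j^{\mathrm T}Dw_j=\sin\alpha_j$ and $w_j^{\mathrm T}Fw_j=\cos\alpha_j$, direct calculation gives
$$w_j^{\mathrm T}(h_jD+R)w_j=\sigma_j\chi(\alpha_j). \tag{3.3}$$

**Lemma 3.2 (Uniform Control of the Recursion).** *There is an absolute constant $K$ such that every $M_j(\rho)$ has gap at least $1$ and the following statements hold for all $\rho\in[0,\infty]$.*

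*(i) For every $j$, $\ |h_{j+1}/(\Lambda\sigma_j)-\chi(\alpha_j)|\le c_0/2$.*

*(ii) For $j<d$, the vector $u_d$ is within angle $0.05^\circ$ of a unit vector of the form $u_j\otimes w_j\otimes y$.*

*Proof.* Fix a finite $\rho$; the case $\rho=\infty$ follows by continuity.

Statement (i) at index $j$ implies
$$C_0^{-1}\sigma_j\le\sigma_{j+1}\le C_0\sigma_j \tag{3.4}$$
for an absolute constant $C_0\ge1$. The upper bound holds because $\chi$ is bounded. For the lower bound, either $\sigma_j\le\sec82^\circ$, or (3.1) gives $h_{j+1}\ge\sigma_j\tan82^\circ$.

Let $\eta\in(0,1)$ be a small absolute constant, and set
$$C_1=19\Lambda C_0,\qquad C_2=C_1(C_1+1)(1+C_1/\eta)+C_1,\qquad K=3C_2 .$$
Write $S_j=M_j-\lambda_{\min}(M_j)I$. We prove by induction that
$$\sigma_j(I-u_ju_j^{\mathrm T})\preceq C_1S_j,\qquad\pm G_j\preceq C_1(\sigma_jI+S_j). \tag{3.5}$$
For $j=0$ this follows from $\sigma_0\le1+\Lambda\le C_1$. Assume (3.5) at index $j$, and drop that subscript.

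Put $W=C_1(\sigma I+S)$, and write $x=au+y$ with $y\perp u$. Then
$$u^{\mathrm T}Wu=C_1\sigma,\qquad y^{\mathrm T}Wy\le C_1(C_1+1)\,x^{\mathrm T}Sx,\qquad|h|\,\|y\|^2\le C_1\,x^{\mathrm T}Sx .$$
Since $\pm G\preceq W$, we have $|u^{\mathrm T}Gy|^2\le(u^{\mathrm T}Wu)(y^{\mathrm T}Wy)$. Hence $2|a\,u^{\mathrm T}Gy|\le\eta\sigma a^2+(C_1/\eta)\,y^{\mathrm T}Wy$. Inserting these bounds in
$$x^{\mathrm T}(G-hI)x=2a\,u^{\mathrm T}Gy+y^{\mathrm T}Gy-h\|y\|^2$$
gives $\pm(G-hI)\preceq\eta\sigma I+C_2S$. Consequently,
$$\pm(G-hI)\otimes D\preceq\eta\sigma I+C_2\,S\otimes I. \tag{3.6}$$

The test vector $z=u\otimes w$ shows that $\lambda_{\min}(M_{j+1})\le K\lambda_{\min}(M)-\sigma$. Therefore
$$S_{j+1}\succeq K\,S\otimes I-(G-hI)\otimes D+2\sigma\,I\otimes(I-ww^{\mathrm T}).$$
Now use (3.6), the bound $C_2S\succeq2\sigma(I-uu^{\mathrm T})$, and the inequality $(I-uu^{\mathrm T})\otimes I+I\otimes(I-ww^{\mathrm T})\succeq I-zz^{\mathrm T}$. They give
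$$S_{j+1}+\eta\sigma I\succeq C_2\,S\otimes I+2\sigma(I-zz^{\mathrm T}). \tag{3.7}$$

By (3.7), the gap of $M_{j+1}$ is at least $(2-\eta)\sigma\ge\sigma\ge1$. Testing (3.7) with $u_{j+1}$ gives
$$\sin^2\angle(u_{j+1},z)\le\eta/2,\qquad C_2\,u_{j+1}^{\mathrm T}(S\otimes I)u_{j+1}\le\eta\sigma .$$
Write
$$\Lambda^{-1}G_{j+1}=(G-hI)\otimes D+I\otimes(hD+R).$$
By (3.6), the quadratic form of the first term at $u_{j+1}$ has modulus at most $2\eta\sigma$. The second term has norm at most $17\sigma$. By (3.3), its quadratic form at $u_{j+1}$ differs from $\sigma\chi(\alpha)$ by at most $34\sigma\sqrt\eta$. This proves (i), and hence (3.4), provided that $36\sqrt\eta\le c_0/2$.

The same splitting, with (3.6) and (3.7), gives $\pm G_{j+1}\preceq\Lambda(19\sigma I+S_{j+1})$. Together with the gap bound and (3.4), this proves (3.5) at index $j+1$.

For (ii), put $\xi_j=u_d^{\mathrm T}(S_j\otimes I)u_d/\sigma_j$, so that $\xi_d=0$. Let $\delta_j$ be the distance from $u_d$ to the subspace of vectors $u_j\otimes w_j\otimes y$. Tensor (3.7) with an identity and test it with $u_d$. This yields
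$$C_2\xi_j+2\delta_j^2\le C_0\xi_{j+1}+\eta .$$
Since $C_2\ge2C_0$, downward induction gives $C_0\xi_j\le\eta$ and $\delta_j^2\le\eta$. It remains to require $\sqrt\eta\le\sin0.05^\circ$. ∎

*Proof of Theorem 3.1.* Let $k=2^d$ satisfy $m_-/2<k\le m_-$, and define $r$ by (2.1). Then $r\le2n/m_-$.

After rescaling $\rho$, the path $M_d$ has the form $\widehat H+\rho\,\Pi\otimes I_k$. Its gap is at least $1$, and (3.2) gives $\|\widehat H\|\le C^de^{Cr}$. Padding and dividing by $\|\widehat H\|+1$ give the stated norm and gap.

Consider a $\theta$-schedule for $u_d$, where $\theta\le\pi/7<25.72^\circ$. By Lemma 3.2(ii), one step changes each $\alpha_j$, $j<d$, by less than $52^\circ$. With Lemma 2.4(ii), it also moves $g(t(\rho))$ by less than $26^\circ$.

Call a block of consecutive steps a *$j$-crossing* if $\alpha_j\le-82^\circ$ at one end and $\alpha_j\ge82^\circ$ at the other.

We first count $0$-crossings. If $t\le a\le t'$ for an integer $a$, then $g(t)^{\mathrm T}g(t')=g_a(t)g_a(t')$. So at the first level with $t(\rho)\ge a$, the vector $u_0$ is within $27^\circ$ of $e_a$. At that level $(-1)^ah_0\ge\Lambda/2\ge\tan82^\circ$. These levels occur in the order $a=1,\dots,r$. They produce $r-1$ blocks that are $0$-crossings and share no step.

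Now consider a $j$-crossing with $j<d$. It cannot jump over any of the intervals
$$[-80^\circ,-28^\circ],\qquad[-26^\circ,26^\circ],\qquad[28^\circ,80^\circ].$$
Its two ends and its first visits to these intervals are five levels. By (3.1), $\chi(\alpha_j)$ is alternately at least $c_0$ and at most $-c_0$ at these levels. By Lemma 3.2(i), $\alpha_{j+1}$ is alternately at least $82^\circ$ and at most $-82^\circ$ there. So the block splits into four $(j+1)$-crossings.

If $d\ge1$, we obtain $(r-1)4^{d-1}$ blocks that are $(d-1)$-crossings and share no step. By Lemma 3.2(ii), the vectors $u_d$ at the ends of each block are more than $81^\circ$ apart. Each block therefore has at least $1/\theta$ steps.

If $d=0$, the ends of each $0$-crossing found above are at least $36^\circ$ apart, so each has at least $1/(4\theta)$ steps. In both cases,
$$\theta J\ge\frac{(r-1)k^2}{4}\ge\frac14\cdot\frac{m_+}2\cdot\frac{m_-}2 .\qquad∎$$

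**Remark 3.3.** Let $m$ and $n-m$ be proportional to $n$, and fix $\theta\le\pi/7$. For the pair in Theorem 3.1, the eigenvalue equation gives $\|Au\|\le2/\rho$ and $\|(Z^{\mathrm T}HZ-fI)Z^{\mathrm T}u\|\le2/\rho$. Hence
$$\sin\angle(u(\rho),u(\infty))\le2(1+\gamma^{-1})/\rho .$$
Together with Lemma 1.2, this shows that $u(\rho)$ is within angle $\theta$ of $u(0)$ or $u(\infty)$ outside a range $n^{-O(1)}\le\rho\le n^{O(1)}$. Geometric continuation crosses this range in $O(\log n)$ levels. Keeping every warm start within angle $\theta$ takes order $n^2$ levels.

### 3.2. Sharp length constant

The proof of Lemma 2.2 allows the ground vector to carry half of the total rotation of all $n$ eigenvectors. Asymptotically, this can happen.

**Theorem 3.4 (Sharp Length Constant).**

*(i) If $A\in\mathbb R^{m\times n}$ has orthonormal rows, with $1\le m<n$, then the supremum over regular pairs satisfies*
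$$\frac\pi2(m_--1)\,m_-\Bigl\lfloor\frac{m_+}{m_-}\Bigr\rfloor\le\sup_HL(H,A)\le\frac\pi2\,m(n-m).$$
*When $m_-$ divides $n$, the ratio of the two bounds is $1-1/m_-$.*

*(ii) For $n\ge4$, the supremum over all $m$ and all regular pairs in dimension $n$ satisfies*
$$\frac\pi4(n-1)(n-3)\le\sup_{H,A}L(H,A)\le\frac\pi4\,n(n-1).$$

*Proof.* The upper bounds follow from Lemma 2.2.

Take distinct points $\zeta_1,\dots,\zeta_k$ close to $0$, a small $\omega>0$, and a generic $E$ with $\|E\|\le\omega^{k+1}$. Put
$$Q(s)=E+\sum_{l=1}^kc_l(s)\,\varphi_{\zeta_l}\varphi_{\zeta_l}^{\mathrm T},\qquad c_l(s)=\omega^l\bigl((s-l)^2-\tfrac19\bigr).$$
For $|s-l|<\frac13$, only $c_l$ is negative, and every other $c_{l'}$ has exact order $\omega^{l'}$.

For each $j=l,\dots,k$, the equation $c_l(s)=-\omega^{j+1/2}$ has one solution on each side of $l$. At these solutions Lemma 2.6 applies with
$$\varepsilon=\omega^{1/4},\qquad S=\{\zeta_1,\dots,\zeta_j\}\setminus\{\zeta_l\},\qquad T=\{\zeta_l\}.$$
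Choose first the points and then $\omega$. Up to sign, the ground vector at these solutions is then as close as we wish to $z^{j-1}$.

As $s$ passes $l$, the ground vector thus comes close to
$$z^{k-1},\ z^{k-2},\ \dots,\ z^{l-1},\ \dots,\ z^{k-2},\ z^{k-1}$$
in this order. Distinct monomials are orthogonal. So on $[\frac12,k+1]$ the ground vector makes $\sum_l2(k-l)=k(k-1)$ successive moves, each through an angle arbitrarily close to $\pi/2$.

For (i) we may assume $m_-\ge2$. Apply Lemma 2.5 with $k=m_-$ and with $\mathbf s$ alternating between $\frac12$ and $k+1$. By continuity of the time change, the penalty path repeats these moves $r-1=\lfloor m_+/m_-\rfloor$ times. This proves (i).

For (ii), let $k=\lfloor n/2\rfloor$, and multiply each $c_l$ by $(s-k-l)^2-\frac19$. The resulting quartic $Q$ makes $2k(k-1)$ such moves on $[\frac12,2k+1]$. Matching the constant and leading coefficients, write
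$$Q(s)=sR_0(s)+(1-s^2)R_1(s)$$
with symmetric quadratic polynomials $R_0,R_1$. Put $x=(1,s)^{\mathrm T}$, and choose $P_0,P_1\in\mathbb S^{2k}$ with $(x\otimes I)^{\mathrm T}P_i(x\otimes I)=R_i(s)$.

For $t=1/s-s$, the vector $x$ spans the lowest eigenspace of
$$M(t)=\begin{bmatrix}0&-1\\-1&t\end{bmatrix},$$
and $(x\otimes I)^{\mathrm T}(P_0+tP_1)(x\otimes I)=Q(s)/s$. By Lemma 2.3, for small $\eta$ the linear pencil
$$H_1+tK_1=M(t)\otimes I+\eta(P_0+tP_1)$$
has positive gap on a compact $t$-interval and makes the same moves there.

If $n$ is odd, append a large constant diagonal entry. Perturb $K_1$ so that its smallest eigenvalue is simple, and then perturb $H_1$ generically. Replacing $K_1$ by $K_1-\lambda_{\min}(K_1)I=A^{\mathrm T}A$ leaves the eigenvectors unchanged and gives $m=n-1$. Finally, translate $t$ so that the interval starts at $0$.

The gap is positive for all $\rho\ge0$ and tends to infinity, so the pair is regular. Hence
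$$\sup L\ge\pi k(k-1)\ge\frac\pi4(n-1)(n-3).\qquad∎$$

## 4. Conclusions

This paper bounded what the choice of a penalty schedule can accomplish for constrained eigenvalue problems. With orthonormal constraints, maintaining any fixed positive overlap between consecutive eigenvectors takes order $m(n-m)$ levels in the worst case. For angles up to $\pi/7$, and with $m$ and $n-m$ proportional to $n$, an inverse-polynomial gap does not remove this obstruction. The worst-case length of the eigenvector path in dimension $n$ is $\pi n^2/4+O(n)$.

Three questions remain open. The factor $(\cos\theta)^6$ in Theorem 2.1 has not been optimized, and the true dependence on small overlaps is unknown. We do not know whether Theorem 3.1 extends to every fixed $\theta<\pi/2$. Finally, Theorem 3.4(i) does not identify the leading constant when $m_+/m_-$ tends to a finite noninteger limit.
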